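# Necessary and Sufficient Conditions for Scalar Functional ODE Observers of Nonlinear Descriptor Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional ODE observer must converge from every initial state and must never lose track once its error is zero. We determine when such an observer exists for a scalar functional of a nonlinear descriptor system. Solutions are assumed to stay in a compact set and to obey a rate bound; no index or rank assumption is made. Observers are smooth and may have any order. Their state-to-estimate map is required to be a surjective submersion, and their convergence to be uniform.

Two conditions are necessary and sufficient: the functional obeys a first-order law in the measured signals, and these laws satisfy a one-sided detectability condition. Under the first condition alone, we obtain an exact formula for the least asymptotic error. It is attained by a design with growing gains whose order does not depend on the number of semistates. For a class of semi-explicit systems, the conditions reduce to a Lie bracket test and scalar differential inequalities.

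## 1. Introduction

We consider nonlinear descriptor systems, or differential-algebraic equations (DAEs),

$$
\tfrac{d}{dt}E(x)=f(x,u),\qquad y=h(x,u),\qquad z=k(x,u), \tag{1}
$$

with semistate $x\in\mathbb R^n$, input $u\in\mathbb R^l$, output $y\in\mathbb R^p$ and a scalar functional $z$ to be estimated. The maps $E,f$ are continuous, and $h,k$ are locally Lipschitz. The system may be underdetermined, overdetermined or singular, so unknown inputs are included. The measured signals are collected in $v=(u,y)\in\mathbb R^d$, where $d=l+p$.

Jaiswal, Berger and Tomar [1] distinguish *estimators*, whose error tends to zero, from *observers*, whose error also stays zero once it vanishes. For linear descriptor systems, they give two rank conditions under which there is an observer realized by an ordinary differential equation (ODE) of order at most $\dim z$. They ask for conditions that are necessary and sufficient. We study that question for nonlinear plants. For scalar $z$ the extra property has a concrete meaning: an estimate that starts above $z$ remains an upper bound, whatever the other states of the plant and the observer may be.

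The linear theory is extensive. It covers ODE observers and estimators for DAEs [2, 3], unknown inputs [4, 5] and observer order [6]. For nonlinear systems, Berger [7] gives sufficient conditions for DAEs with Lipschitz nonlinearities. Kravaris and Venkateswaran [8] characterize functional observers with linear error dynamics. Andrieu and Praly [9] obtain state estimators from backward distinguishability. Muntwiler, Köhler and Zeilinger [10] characterize the existence of robust functional estimators, using optimization over the measurement history. The estimators in [9, 10] are not required to keep track. To our knowledge, no global characterization is available for nonlinear observers in the sense of [1].

Our results concern scalar functionals, solutions with bounded values and rates, and the smooth observers of Definition 1. They are as follows.

1. We give necessary and sufficient existence conditions. Necessity holds for every order, because an arbitrary observer can be averaged into first-order equations that limit what it can do.
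2. We determine the least asymptotic error compatible with never losing track, and attain it with order $2d+7$.
3. We make the conditions explicit for a semi-explicit class. Examples show that observability can fail to give an observer even when $z$ is the only unmeasured variable. They also show that the order bound $\dim z$ does not extend to nonlinear plants.

The construction borrows three known devices: filtered outputs inside an observer gain [11], reinitialized upper estimates [12], and exponential weights in continuous time [13].

Subscripts such as $H_w$ and $\theta_\zeta$ denote partial derivatives. Smooth means $C^\infty$, and a.e. means almost everywhere. We write $e^+=\max\{e,0\}$ and set $\sup\emptyset=0$.

## 2. Preliminaries and problem statement

Fix a compact operating set $\mathcal X\subset\mathbb R^{n+l}$ and a rate bound $L>0$. A *solution* of (1) on an interval is a map $(x,u)$ with values in $\mathcal X$ and Lipschitz constant at most $L$ that satisfies (1) in integrated form.

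Restrictions, time shifts and locally uniform limits of solutions are solutions. There are constants $\rho,M\ge1$ such that every solution satisfies

$$
|v|,\ |z|\le\rho,\qquad |\dot v|,\ |\dot z|\le M\quad\text{a.e.}
$$

We consider systems

$$
\dot w=F(w,v),\qquad \hat z=H(w,v),\qquad w\in\mathbb R^q, \tag{2}
$$

with $F,H$ smooth on $\mathbb R^q\times\mathbb R^d$. For every solution of (1) on $[t_0,t_1]$ and every $w(t_0)$, we require $w$ to exist on $[t_0,t_1]$. The *asymptotic error* of (2) is

$$
e_\infty=\sup_{R>0}\ \limsup_{T\to\infty}\ \sup|\hat z(T)-z(T)|,
$$

where the inner supremum is over all solutions on $[0,T]$ and all $|w(0)|\le R$.

**Definition 1.** System (2) is a *functional ODE observer* for (1) if

- (a) $e_\infty=0$;
- (b) along every solution on $[t_0,t_1]$, the equality $\hat z(t_0)=z(t_0)$ implies $\hat z=z$ on $[t_0,t_1]$;
- (c) for each $v$, the map $H(\cdot,v)$ is onto $\mathbb R$ and $H_w$ vanishes nowhere.

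A system satisfying (b) and (c) is called a *tracker*.

Properties (a) and (b) are those of [1, Def. 1], with convergence made uniform. Property (c) says that every initial estimate can be set and adjusted. For a linear output map, it only excludes an estimate that is independent of $w$.

**Definition 2.** A *law* is a pair $(\theta,g)$ of smooth real functions of $(v,\zeta)\in\mathbb R^d\times\mathbb R$ such that $\theta_\zeta>0$, each $\theta(v,\cdot)$ is onto $\mathbb R$, and

$$
\tfrac{d}{dt}\theta(v,z)=g(v,z)
$$

along every solution. Its *field* is

$$
G(v,\nu,\zeta)=\frac{g(v,\zeta)-\theta_v(v,\zeta)\nu}{\theta_\zeta(v,\zeta)},\qquad \nu\in\mathbb R^d .
$$

For every law, $z$ solves

$$
\dot\zeta=G(v,\dot v,\zeta). \tag{3}
$$

In the variable $\omega=\theta(v,\zeta)$, equation (3) becomes $\dot\omega=g(v,\zeta)$, which does not contain $\dot v$. Its solutions are therefore unique. They depend continuously on the initial value and on $v$ in the supremum norm.

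**Definition 3.** Consider a solution on $(-\infty,0]$. A bounded function $b:(-\infty,0]\to\mathbb R$ is an *upper barrier* if $b(t)-Ct$ is nonincreasing for some $C$ and

$$
\dot b\le G(v,\dot v,b)\quad\text{a.e., for every law.}
$$

It is a *lower barrier* if $b(t)+Ct$ is nondecreasing for some $C$ and the reverse inequality holds for every law.

An upper barrier may jump downward. The function $z$ is a barrier of both kinds. Two elementary lemmas will be needed.

**Lemma 1.** *Let $e:[t_0,t_1]\to\mathbb R$ satisfy $e(t_0)\le0$, and let $e(t)-Ct$ be nonincreasing. If $\dot e\le Ke$ a.e. on $\{0<e<e_0\}$ for some $K,e_0>0$, then $e\le0$.*

*Proof.* We may take $C\ge0$. Since $\dot e\le C$ a.e., we can enlarge $K$ so that $\dot e\le Ke$ a.e. on $\{e>0\}$. The function $e^+(t)-Ct$ is nonincreasing, so its increments are at most the integrals of its derivative. Hence $e^+(t)\le K\int_{t_0}^te^+$, and Gronwall's inequality applies. ∎

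The space $C(\mathbb R^{2d+1})$ with locally uniform convergence is separable and metrizable. If laws exist, we can therefore fix a sequence of laws $(\theta_j,g_j)_{j\ge1}$ whose fields $G_j$ are dense among all fields. In particular, the null set in Definition 3 can be chosen independently of the law.

**Lemma 2.** *Let $b$ be bounded on $(-\infty,0]$. Suppose that for each $j$ and each solution $\zeta$ of (3) with $G=G_j$ on $[t_0,t_1]\subset(-\infty,0]$,*

$$
\zeta(t_0)>b(t_0)\ \Longrightarrow\ \zeta(t_1)\ge b(t_1).
$$

*Then $b$ is an upper barrier. With both inequalities reversed, it is a lower barrier.*

*Proof.* By continuous dependence, the implication also holds when $\zeta(t_0)=b(t_0)$. For $j=1$, solutions with such initial values exist for a uniform time and have speed at most some $C$. Hence $b(t)-Ct$ is nonincreasing.

At a time $t_0<0$ where $b$ and $v$ are differentiable, comparison of right derivatives gives $\dot b\le G_j(v,\dot v,b)$ for every $j$. Density extends this to all laws. The other case is symmetric. ∎

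## 3. Existence conditions for observer design

The first condition is

$$
\text{system (1) has a law.} \tag{H1}
$$

Under (H1), let $\gamma$ be the supremum of $b(0)-z(0)$ over all upper barriers and of $z(0)-b(0)$ over all lower barriers, along all solutions on $(-\infty,0]$. The second condition, which we call *one-sided detectability*, is

$$
\gamma=0. \tag{H2}
$$

**Theorem 1.** *Consider (1) with scalar $z$, compact operating set $\mathcal X$ and rate bound $L$.*

1. *A tracker exists if, and only if, (H1) holds.*
2. *Under (H1), every tracker of any order has $e_\infty\ge\gamma$, and some tracker of order $2d+7$ has $e_\infty=\gamma$.*

*In particular, a functional ODE observer in the sense of Definition 1 exists if, and only if, (H1) and (H2) hold.*

*Proof.* Steps 1 and 2 prove the necessary conditions. Steps 3 to 5 construct the optimal tracker.

**Step 1: A tracker produces laws.** Let (2) be a tracker, and let $\varphi\ge0$ be smooth with compact support in $\mathbb R^q$. Define

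$$
\theta^\varphi(v,\zeta)=\int_{\{H(\cdot,v)<\zeta\}}\varphi\,dw,\qquad
\langle a\rangle(v,\zeta)=\int_{\{H(\cdot,v)=\zeta\}}\frac{a\,\varphi}{|H_w|}\,dS,\qquad
g^\varphi=\langle H_wF\rangle ,
$$

where $dS$ is surface measure (counting measure if $q=1$). By (c), $H(\cdot,v)$ can locally be used as a coordinate. A partition of unity then shows that $\theta^\varphi$ and $g^\varphi$ are smooth, with

$$
\theta^\varphi_\zeta=\langle1\rangle,\qquad \theta^\varphi_v=-\langle H_v\rangle . \tag{4}
$$

Take a solution and an interior time $t$ at which $v$ and $z$ are differentiable. Start (2) at time $t$ from any $w$ with $H(w,v(t))=z(t)$. By (b),

$$
H_wF+H_v\dot v(t)=\dot z(t).
$$

Integrating over this level set and using (4) gives $\frac{d}{dt}\theta^\varphi(v,z)=g^\varphi(v,z)$.

Choose such functions $\varphi_1,\varphi_2,\dots$, each of integral one, whose positivity sets cover $\mathbb R^q$. Choose positive weights $a_i$ with sum one, decreasing so fast that

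$$
\bar\theta=\sum_i a_i\theta^{\varphi_i},\qquad \bar g=\sum_i a_ig^{\varphi_i}
$$

converge locally uniformly with all derivatives. Surjectivity of $H(\cdot,v)$ gives $\bar\theta_\zeta>0$, and $\bar\theta(v,\cdot)$ has range $(0,1)$. Therefore

$$
\theta=\log\frac{\bar\theta}{1-\bar\theta},\qquad g=\frac{\bar g}{\bar\theta(1-\bar\theta)}
$$

is a law. This proves (H1).

For $a>0$, the pair $(\theta^\varphi+a\theta,\ g^\varphi+ag)$ is also a law. Wherever $\langle1\rangle>0$, its field tends to $\langle H_wF+H_v\nu\rangle/\langle1\rangle$ as $a\to0$. Take $\varphi(w)>0$ and shrink the support of $\varphi$ to $w$. For all $w,v,\nu$, we obtain

$$
\inf_jG_j\big(v,\nu,H(w,v)\big)\le (H_wF+H_v\nu)(w,v)\le\sup_jG_j\big(v,\nu,H(w,v)\big). \tag{5}
$$

**Step 2: No tracker crosses a barrier.** Let $b$ be an upper barrier. Run the tracker on $[-T,0]$ with $\hat z(-T)\ge b(-T)$, and put $e=b-\hat z$.

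The curve $(w(t),v(t))$ has compact range. By (c), there are $e_0,K_0>0$ such that, whenever $|e(t)|<e_0$, some $w'$ satisfies

$$
H(w',v(t))=b(t),\qquad |w'-w(t)|\le K_0|e(t)|.
$$

For almost every such $t$, Definition 3 and (5) yield

$$
\dot b\le(H_wF+H_v\dot v)(w',v)\le\dot{\hat z}+K|e|
$$

with a constant $K$. Lemma 1 gives $\hat z(0)\ge b(0)$.

By (c) and compactness, there is a finite set of states which, for each $|v|\le\rho$, contains a $w$ with $H(w,v)>\sup b$. The initial state can thus be bounded independently of $T$. Hence $e_\infty\ge b(0)-z(0)$. Lower barriers are treated symmetrically, so $e_\infty\ge\gamma$.

**Step 3: Construction of a tracker.** Assume (H1). We run three estimates $\zeta_0,\zeta_1,\zeta_2$, each following a varying mixture of laws. The estimates $\zeta_1,\zeta_2$ are alternately lifted above $z$ and then descend as fast as the laws allow. The output $\hat z=\zeta_0$ moves toward the smaller of them.

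Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a clock value $\tau\in\mathbb R$, put

$$
\lambda=1+\tau^2,\qquad \chi_1=1,\qquad \chi_j=\chi(\tau-j)\quad(j\ge2).
$$

Only the indices in $J(\tau)=\{1\}\cup\{j:j<\tau\}$ can have $\chi_j\ne0$. Define smooth functions of $(\tau,v,\nu,\zeta)$ by

$$
Z^\pm=\sum_j\chi_je^{\pm\lambda G_j},\qquad
P_j^\pm=\frac{\chi_je^{\pm\lambda G_j}}{Z^\pm},\qquad
\Psi^\pm=\pm\frac{\log Z^\pm}{\lambda}.
$$

Choose a smooth $Q(\tau,\zeta)$ with $Q\ge1+|G_j(v,\nu,\zeta)|$ for all $j\in J(\tau)$, $|v|\le\rho$ and $|\nu|\le M$. The lifting schedules are $\sigma_0=0$ and

$$
\sigma_i(\tau)=\sum_{N\ge1,\ N\equiv i\ (\mathrm{mod}\ 2)}\chi(\tau-N^2)\,\chi(N^2+N-\tau),\qquad i=1,2.
$$

For $i=0,1,2$, set

$$
\kappa_i(\tau,\zeta)=Q(\tau,\zeta)\big[\chi(-\rho-\zeta)-\chi(\zeta-\rho)+\sigma_i(\tau)\chi(\rho+1-\zeta)\big].
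$$

These functions satisfy

$$
\kappa_i\ge\sigma_iQ\ \text{ if }\zeta\le\rho,\qquad
\kappa_i\le0\ \text{ if }\zeta\ge-\rho\text{ and }\sigma_i=0. \tag{6}
$$

The state consists of $\tau$, two vectors $\tilde v,\bar v\in\mathbb R^d$, and scalars $\bar\zeta_i,\omega_i$ for $i=0,1,2$. Its dimension is $2d+7$. With smooth positive functions $\delta,\mu$ to be chosen in Step 4, let

$$
\dot\tau=1,\qquad \delta(\tau)\dot{\tilde v}=v-\tilde v,\qquad
\dot{\bar v}=\mu(\tau)(v-\bar v),\qquad
\dot{\bar\zeta}_i=\mu(\tau)(\zeta_i-\bar\zeta_i). \tag{7}
$$

Put $\bar\nu=(\bar v-\tilde v)/\delta(\tau)$ and

$$
\vartheta_0=\chi\big(\tau(\bar\zeta_1-\bar\zeta_0)\big)\,\chi\big(\tau(\bar\zeta_2-\bar\zeta_0)\big),\qquad \vartheta_1=\vartheta_2=0,
$$

$$
c_{ij}=\frac{\big(\vartheta_iP_j^++(1-\vartheta_i)P_j^-\big)(\tau,\bar v,\bar\nu,\bar\zeta_i)}{\partial_\zeta\theta_j(\bar v,\bar\zeta_i)} .
$$

The coefficients $c_{ij}$ are nonnegative, $c_{i1}$ is positive, and they depend only on the states in (7). Define $\zeta_i$ and the remaining dynamics by

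$$
\sum_jc_{ij}\theta_j(v,\zeta_i)=\omega_i,\qquad
\dot\omega_i=\sum_j\big[\dot c_{ij}\theta_j+c_{ij}(g_j+\kappa_i\,\partial_\zeta\theta_j)\big]. \tag{8}
$$

Here the laws are evaluated at $(v,\zeta_i)$ and $\kappa_i$ at $(\tau,\zeta_i)$, while $\dot c_{ij}$ is computed from (7) by the chain rule.

The first sum in (8) is an increasing diffeomorphism of $\mathbb R$ in $\zeta_i$. Thus (7)–(8) with $\hat z=\zeta_0$ is a smooth system of the form (2), and it satisfies (c). Differentiating the first equation in (8) gives

$$
\dot\zeta_i=\sum_j\pi_{ij}G_j(v,\dot v,\zeta_i)+\kappa_i,\qquad
\pi_{ij}=\frac{c_{ij}\,\partial_\zeta\theta_j(v,\zeta_i)}{\sum_mc_{im}\,\partial_\zeta\theta_m(v,\zeta_i)}. \tag{9}
$$

By the choice of $Q$, we have $|\dot\zeta_i|\le3Q$. Moreover, $|\zeta_i|$ decreases at rate at least one whenever $|\zeta_i|\ge\rho+1$. So $\zeta_i$ is bounded. The equations (7) are linear in the filter states, and $\omega_i$ is given by (8), so no state escapes in finite time.

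Since $z$ solves (3) for every law and $\kappa_0(\tau,z)=0$, it solves (9) for $i=0$ with the same weights $\pi_{0j}(t)$. Uniqueness gives (b). Hence we have a tracker.

**Step 4: Choice of the gains.** We choose $\delta$ and $\mu$ so that each mixture performs nearly as well as any fixed law. Let $\nu=(v-\tilde v)/\delta$. Then

$$
\dot v-\nu=\delta'\nu+\delta\dot\nu . \tag{10}
$$

We shall take $\delta\le1$ and $|\delta'|\le1/2$. By (10), $|\nu|$ then decreases at rate at least $M/2$ whenever $|\nu|\ge3M$. After a transient,

$$
|\nu|\le3M,\qquad|\zeta_i|\le\rho+1. \tag{11}
$$

For any smooth $\Psi(\tau,v,\nu,\zeta_i)$, equation (10) and the chain rule give

$$
\Psi_\nu(\dot v-\nu)=\tfrac{d}{dt}(\delta\Psi)+\delta'(\Psi_\nu\nu-\Psi)-\delta\big(\Psi_\tau+\Psi_v\dot v+\Psi_\zeta\dot\zeta_i\big). \tag{12}
$$

Apply this to $\Psi^+$, $\Psi^-$ and each $G_m$ with $m\in J(\tau)$. Under (11), $\Psi$ and the two expressions multiplied by $\delta'$ and $\delta$ are bounded by a locally bounded function of $\tau$. This function does not depend on $\delta$ or $\mu$.

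We can therefore choose $\delta$ so that, for $\tau\ge1$, both $|\delta\Psi|$ and the modulus of the sum of the last two terms in (12) are at most $1/\tau$. It suffices to let $\delta(\tau)$ be the integral over $[\tau,\infty)$ of a sufficiently small positive smooth function.

Suppose that $\vartheta_i=0$. If $\bar v=v$ and $\bar\zeta_i=\zeta_i$, then $\bar\nu=\nu$ and $\pi_{ij}=P_j^-(\tau,v,\nu,\zeta_i)$. By uniform continuity on compact sets, there is a smooth $\varepsilon(\tau)>0$ such that (11) and

$$
|\bar v-v|\le\varepsilon(\tau),\qquad|\bar\zeta_i-\zeta_i|\le\varepsilon(\tau) \tag{13}
$$

imply, for $\tau\ge1$,

$$
\sum_j\big|\pi_{ij}-P_j^-(\tau,v,\nu,\zeta_i)\big|\,\big|G_j(v,\dot v,\zeta_i)\big|\le1/\tau. \tag{14}
$$

We also require the corresponding estimate for $P_j^+$ when $\vartheta_i=1$, and $\varepsilon(\tau)\le1/\tau$ for $\tau\ge1$. Now choose $\mu$ with

$$
\mu\varepsilon\ge1+|\varepsilon'|+M+3\max_{|\zeta|\le\rho+1}Q(\tau,\zeta).
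$$

Under (11), any excess of a filter error over $\varepsilon$ decreases at rate at least one. So (13) holds after a further transient.

For $i=1,2$, the function $\sigma_i$ equals one on arbitrarily long intervals. On these intervals, (6) gives $\dot\zeta_i\ge1$ while $\zeta_i\le\rho$. Hence $\zeta_i\ge z$ at some time. By (6), (9) and Lemma 1, it follows that from then on

$$
\zeta_1\ge z,\qquad\zeta_2\ge z. \tag{15}
$$

If $|w(0)|\le R$, all these transients end by a time that depends only on $R$. From now on we consider later times only.

Fix $m$ and let $\tau\ge m+1$. Then $\chi_m=1$, so $P_j^-\le e^{-\lambda(G_j-G_m)}$. The set $J(\tau)$ has at most $\tau$ elements, and $se^{-\lambda s}\le1/\lambda$ for $s\ge0$. Therefore

$$
\sum_jP_j^-G_j(v,\nu,\zeta_i)\le G_m(v,\nu,\zeta_i)+1/\tau. \tag{16}
$$

The fields are affine in $\nu$, and $\Psi^-_\nu=\sum_jP_j^-\partial_\nu G_j$. Hence

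$$
\sum_jP_j^-\big[G_j(v,\dot v,\zeta_i)-G_j(v,\nu,\zeta_i)\big]=\Psi^-_\nu(\dot v-\nu).
$$

Integrate (9), and use (14), (16), and (12) for both $\Psi^-$ and $G_m$. On every interval $[s,t]$ on which $\vartheta_i=0$ and $\kappa_i\le0$, we obtain

$$
\zeta_i(t)-\zeta_i(s)\le\int_s^tG_m(v,\dot v,\zeta_i)\,dt'+\frac{4(1+t-s)}{\tau(s)}. \tag{17}
$$

If instead $\vartheta_i=1$ and $\kappa_i\ge0$, the same argument with $P_j^+$ and $\Psi^+$ gives the reverse inequality, with the last term subtracted.

**Step 5: The asymptotic error is at most $\gamma$.** Consider any sequence of runs, indexed by $n$, whose lengths tend to infinity and whose initial states are bounded. Shift each run so that it ends at time $0$. By the Arzelà–Ascoli theorem, we may assume that the plant solutions converge locally uniformly to a solution on $(-\infty,0]$.

If $N^2\le\tau\le(N+1)^2$, one of $\sigma_1,\sigma_2$ vanishes on $[\tau-N,\tau]$. Applying this at the final time of run $n$ selects one of the estimates $\zeta_1,\zeta_2$, which we denote by $\zeta_n^*$. On each fixed bounded interval, $\zeta_n^*$ is not being lifted once $n$ is large. Define

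$$
b(t)=\limsup_{n\to\infty}\max\{\hat z_n(t),\zeta_n^*(t)\}.
$$

This function is bounded by (11). We verify the hypothesis of Lemma 2.

Let $\zeta$ solve (3) with $G=G_m$ on $[t_0,t_1]$, with $\zeta(t_0)>b(t_0)$. Let $\eta_n$ solve the same equation along $v_n$ with the same initial value. Then $\eta_n\to\zeta$ uniformly. For large $n$, both $\hat z_n$ and $\zeta_n^*$ start below $\eta_n$.

We use the following observation. Let $a_n$ be either of these two estimates. Suppose that it satisfies (17) on every subinterval where $a_n\ge\eta_n+\epsilon_n$, for some numbers $0\le\epsilon_n\to0$. Then

$$
\sup_{[t_0,t_1]}(a_n-\eta_n)\le o(1). \tag{18}
$$

Indeed, if $e=a_n-\eta_n$ exceeds $\epsilon_n$ at some time, go back to the last time $s$ at which $e=\epsilon_n$. Between these two times, (17) gives

$$
e(t)\le\epsilon_n+o(1)+K\int_s^te .
$$

Here $K$ is a Lipschitz constant of $G_m$ on a fixed bounded set, so it does not depend on $n$. Gronwall's inequality proves (18).

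By (6) and (15), the observation applies to $\zeta_n^*$ with $\epsilon_n=0$. We can therefore choose $0\le\epsilon_n\to0$ such that

$$
\eta_n+\epsilon_n\ge\zeta_n^*+2/\tau_n(t_0)\quad\text{on }[t_0,t_1].
$$

Wherever $\hat z_n\ge\eta_n+\epsilon_n$, estimate (13) gives $\vartheta_0=0$, while (6) and (15) give $\kappa_0\le0$. So the observation also applies to $\hat z_n$, and $b(t_1)\le\zeta(t_1)$. By Lemma 2, $b$ is an upper barrier. Consequently,

$$
\limsup_n\big(\hat z_n(0)-z_n(0)\big)\le b(0)-z(0)\le\gamma .
$$

For the other sign, take $b=\liminf_n\min\{\hat z_n,z_n\}$ and $\zeta(t_0)<b(t_0)$. Since $z_n$ solves the same equation as $\eta_n$, we have $\eta_n\le z_n$ for large $n$. Wherever $\hat z_n\le\eta_n-3/\tau_n(t_0)$, estimates (13) and (15) give $\vartheta_0=1$, and (6) gives $\kappa_0\ge0$. The reversed forms of (17) and (18) show that $b$ is a lower barrier. Hence

$$
\limsup_n\big(z_n(0)-\hat z_n(0)\big)\le\gamma.
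$$

The sequence of runs was arbitrary, so $e_\infty\le\gamma$. Step 2 gives equality. ∎

The laws can be eliminated from the conditions for semi-explicit systems of the form

$$
\dot y_1=\alpha(v,z),\qquad \dot y_2=\psi(v,z,\xi),\qquad
\dot z=\beta(v,z)+\Gamma(y,z)\dot y_2,\qquad \dot\xi_1=\psi_1(v,z,\xi). \tag{19}
$$

Here $y=(y_1,y_2)$, the variables $\xi=(\xi_1,\xi_2)$ are unmeasured, and $\xi_2$ is free. Any of the blocks $u,y_1,y_2,\xi_1,\xi_2$ may be absent.

**Corollary 1.** *Consider (19) under the following assumptions.*

- *The maps $\alpha,\beta,\psi,\psi_1$ are smooth, and $\Gamma$ is real analytic and globally Lipschitz in $z$.*
- *The set $\mathcal X$ is a box with nonempty interior and $z$-interval $I$, and $L$ exceeds the maximum norm of the right-hand side on $\mathcal X$.*
- *For each $(v,z)$ in the box, the values of $\psi$, as $\xi$ ranges over its box, lie in no affine hyperplane.*

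*Then (H1) holds if, and only if, the vector fields $X_a=\partial/\partial y_{2,a}+\Gamma_a\,\partial/\partial z$ commute. In that case, the inequalities for all laws in the definition of an upper barrier are equivalent to*

$$
b\in I,\qquad\alpha(v,b)=\alpha(v,z),\qquad\dot b\le\beta(v,b)+\Gamma(y,b)\dot y_2\qquad\text{a.e.} \tag{20}
$$

*For lower barriers, the last inequality is reversed.*

*Proof.* Through each interior point of $\mathcal X$ there is a solution with any prescribed small $\dot u$. By the assumption on $\psi$, the identity in Definition 2 is therefore equivalent to

$$
\theta_u=0,\qquad\theta_{y_2}+\theta_\zeta\Gamma=0,\qquad g=\theta_{y_1}\alpha+\theta_\zeta\beta\qquad\text{on the box.} \tag{21}
$$

Each bracket $[X_a,X_{a'}]$ is a multiple of $\partial/\partial z$. If a law exists, the bracket annihilates $\theta$ on the box. It then vanishes there, and by analyticity it vanishes everywhere.

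Conversely, the fields $X_a$ are complete. If they commute, let $\theta(y,\zeta)$ be the $z$-coordinate reached by following their flows from $(y,\zeta)$ to $y_2=0$. With $g$ given by (21), this is a law.

For $b\in I$, equation (21) shows that every field has the form

$$
G(v,\dot v,b)=\beta(v,b)+\Gamma(y,b)\dot y_2+\frac{\theta_{y_1}}{\theta_\zeta}\big(\alpha(v,b)-\alpha(v,z)\big). \tag{22}
$$

Thus (20) implies all the inequalities.

For the converse, a law remains a law if we add to $g$ any smooth function of $\zeta$ vanishing on $I$. It also remains a law if we add $(c^\top y_1,\ c^\top\alpha)$ for any constant vector $c$. The infimum of the fields is therefore $-\infty$ unless the first two conditions in (20) hold. The third then follows from (22). Lower barriers are treated symmetrically. ∎

**Remark 1.** With an equation in place of the inequality, and $b$ absolutely continuous, (20) describes a second trajectory of $z$ that explains the same measurements. Detectability concerns only such trajectories. Condition (H2) also concerns curves along which the measurements give no correction and the drift prevents an estimate from crossing toward $z$.

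If $\alpha,\beta$ are linear and $\Gamma$ is constant, the gap $e=b-z$ of an upper barrier satisfies $\alpha_ze=0$ and $\dot e\le\beta_ze$. Then (H2) follows from detectability of the pair $(\beta_z,\alpha_z)$, which is the kind of test used in [1, Remark 3].

**Remark 2.** Let $z$ have $r$ components, and impose Definition 1 on each component separately. By Theorem 1, such an observer exists exactly when every component satisfies (H1) and (H2), and order $r(2d+7)$ suffices. It has the vector form of property (b) used in [1]. We do not claim necessity when only that weaker vector property is required.

**Remark 3.** Property (c) cannot be dropped from the necessity statement. Let $\dot z=-(1+\xi^2)z$ on a box, with $\xi$ free and no measurement. The constant estimate $\hat z=0$ satisfies (a) and (b), but there is no law.

**Remark 4.** The tracker (7)–(8) contains a clock and gains that grow without bound. It establishes existence and the optimal error. No convergence rate or robustness to measurement noise is asserted.

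## 4. Illustration

In each example, $L$ is chosen as in Corollary 1.

**Example 1 (an observable plant without an observer).** On the forward invariant box $0\le y\le4$, $|z|\le2$, consider

$$
\dot y=-y+z^2,\qquad\dot z=\beta(z)=2z-z^2-z^3 .
$$

With $a=\dot y+y$, we have $z^3=2a-a^2-\dot a/2$. So $z$ is a continuous function of $y$ and its first two derivatives. Condition (H1) holds by Corollary 1.

Along the equilibrium $y=z=1$, the constant $b=-1$ is a lower barrier, because $b^2=z^2$ and $\dot b=0\ge\beta(-1)=-2$. Hence $\gamma\ge2$, and no functional ODE observer of any order exists.

In fact $\gamma=2$. Every solution on $(-\infty,0]$ has $z\le1$, and every barrier satisfies $b=\pm z$ a.e. This bounds the gap of a lower barrier by $2$. An upper barrier cannot equal $-z>0$ on a set of positive measure, since (20) would give $0\le\beta(z)+\beta(-z)=-2z^2$ there. By Theorem 1, the least asymptotic error of a tracker is exactly $2$.

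**Example 2 (order one does not suffice).** On the box $|u|,|y|,|z|\le1$, consider

$$
\dot y=-y+uz,\qquad\dot z=(u^2-1)z .
$$

By (20), the gap $e=b-z$ of an upper barrier satisfies $ue=0$, and hence $\dot e\le-e$. Since $e$ is bounded on $(-\infty,0]$, this gives $e(0)\le0$. The symmetric argument applies to lower barriers. So $\gamma=0$, and Theorem 1 provides an observer.

Suppose that there were an observer of order one. After a possible change of sign of $w$, the inverse $\theta$ of $H(\cdot,v)$ and $g=F(\theta,v)$ form a law, and $\hat z$ follows its field. By (21), the function $\ell(\zeta)=\theta_y/\theta_\zeta$ at $y=0$ does not depend on $u$ in the box. Along the solutions $y=z=0$, $u=\pm1$, equation (22) gives

$$
\dot{\hat z}=\pm\ell(\hat z)\hat z\qquad\text{for }|\hat z|\le1 .
$$

For one of the signs, the right-hand side is nonnegative at $\hat z=1/2$. An estimate starting there never falls below $1/2$, which contradicts (a).

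**Example 3 (an obstruction absent from the linearization).** On a box around the origin, consider the underdetermined system

$$
\dot x_1=x_4,\qquad\dot x_2=x_5,\qquad\dot x_3=-x_3+x_1x_5,\qquad y=(x_1,x_2),\qquad z=x_3 .
$$

For two solutions with the same output, the difference of the functionals decays exponentially. The linearization at the origin has the observer $\dot w=-w$, $\hat z=w$. However, the fields $\partial/\partial x_1$ and $\partial/\partial x_2+x_1\,\partial/\partial x_3$ do not commute. By Corollary 1 and Theorem 1, the nonlinear system does not even have a tracker.

## 5. Conclusion

For scalar functionals of nonlinear descriptor systems with bounded values and rates, conditions (H1) and (H2) characterize the existence of functional ODE observers in the sense of Definition 1. The first-order laws of the plant also determine, through their barriers, the best asymptotic error of trackers of every order. We leave open the case of vector functionals with only the joint tracking property, the extension to discontinuous solutions, and the least possible order.
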